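# A simple proof of the bias and variance expansions for multiplicatively corrected generalized Birnbaum–Saunders kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the two theorems of Zougab and Adjabi (2016) on multiplicative bias correction (MBC) for generalized Birnbaum–Saunders (GBS) kernels, with three printed constants corrected. The smoothness and bandwidth conditions are theirs. We take the generator to be nonincreasing with a finite fourth moment, as it is for every kernel they use, and the expansions are at targets where the density is positive. The proof rests on two facts valid for every sample: the Terrell–Scott estimator is a Lipschitz function of two sample means, and the Jones–Linton–Nielsen correction factor is bounded. For the second estimator, the boundary variance bound is proved when the density or one of its first four derivatives is nonzero at the origin. An example shows that it can fail otherwise.

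*AMS subject classifications:* 62G05, 62G07.

*Keywords:* Covering argument; Efron–Stein inequality; Generalized Birnbaum–Saunders kernel; Multiplicative bias correction.

## 1. Introduction

Suppose that a density $f$ on $[0,\infty)$ is to be estimated from independent observations $X_1,\dots,X_n$. Kernels supported on the half-line avoid placing mass on negative values. Examples are the gamma kernels of Chen (2000), the Birnbaum–Saunders kernel of Jin and Kawczak (2003) and the GBS kernels of Marchant, Bertin, Leiva, and Saulo (2013). With bandwidth $h$, the resulting estimators have bias $O(h)$.

The MBC techniques of Terrell and Scott (1980) (TS) and Jones, Linton, and Nielsen (1995) (JLN) reduce the order of the bias while preserving nonnegativity. Hirukawa (2010) and Hirukawa and Sakudo (2014) applied them to asymmetric kernels. Zougab and Adjabi (2016) stated the bias and variance for GBS kernels, with sketches that refer to those papers and to Marchant et al. (2013) for the calculations. The closest later work is Igarashi and Kakizawa (2020), who revisit the JLN variance for asymmetric kernels through four terms arising from the law of total variance. See also Igarashi and Kakizawa (2015) and Kakizawa (2021).

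The aim of this paper is a simple and complete proof of both theorems of Zougab and Adjabi (2016). Their printed statements need the corrections and conditions listed in Section 3.3. The difficulty is that both estimators divide by a random quantity that may be very small. We remove it before taking any expectation.

First, for a nonincreasing generator, the kernel with the smaller bandwidth is bounded by a constant multiple of the kernel with the larger one. The TS estimator is then a Lipschitz function of two sample means, and one Taylor expansion gives both its bias and its variance.

Second, the observations in a short interval contribute to each other's JLN denominators, so their number cancels. The correction factor is therefore bounded for every sample. This one bound controls the linearization error and the contribution of distant observations.

Thus we need no negative moments, no series for the reciprocal of the pilot estimator, no regularization of denominators and no conditional variance decomposition. Nor do we need any kernel-specific variance or covariance integral. These omissions are the sense in which the proof is simpler.

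Several ingredients are borrowed. The cancellation is a sample version of the covering argument of kernel regression (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980). Devroye (1987) applied the Efron–Stein inequality in density estimation. The projection of a double sum is due to Hoeffding (1948), and the algebra that cancels the leading bias is that of the original TS and JLN papers.

Section 2 fixes the notation for GBS kernels, and Section 3 states the theorems. Section 4 gives the boundary example. The proofs are in Section 5, and Section 6 concludes.

## 2. A short review on GBS kernels

### 2.1. GBS distribution

Given a generator $g$, let $Z$ have the symmetric density $k(z)=cg(z^2)$, and put $u_j=\mathbb E Z^{2j}$ and $b=h^{1/2}$. The $GBS(b,t;g)$ distribution is the law of $t(1+D)$, where

$$D=s/2+bZ\sqrt{1+s/4},\qquad s=hZ^2. \tag{1}$$

We write its density $K_t$ on the logarithmic scale, as Rieck and Nedelman (1991) do for the normal generator. For $y=te^{bv}$,

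$$K_t(y)=\frac{k_b(v)}{by},\qquad k_b(v)=\cosh(bv/2)\,k(z),\qquad z=\frac2b\sinh(bv/2). \tag{2}$$

Hence $K_t(y)\,dy=k_b(v)\,dv=k(z)\,dz$. Since $k_b$ is even,

$$yK_t(y)=tK_y(t). \tag{3}$$

We also note that

$$|v|\le|z|,\qquad \cosh^2(bv/2)\le e^{b|v|}\le 2+hz^2. \tag{4}$$

### 2.2. GBS kernel estimator

The GBS kernel estimator at $x>0$ and its mean are

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad m_h(x)=\mathbb E f\{x(1+D)\}.$$

We drop the subscript when the bandwidth is $h$. The expansions involve

$$L\varphi(x)=\frac{u_1}{2}\{x\varphi'(x)+x^2\varphi''(x)\},\qquad l_1=Lf,$$

$$l_2(x)=u_2\left\{\frac{x^2f''(x)}4+\frac{x^3f'''(x)}4+\frac{x^4f''''(x)}{24}\right\}.$$

## 3. MBC for GBS density estimators

### 3.1. Estimators

For a fixed $a\in(0,1)$, the TS estimator is

$$\hat f_{TS}(x)=\hat f_h(x)^{1/(1-a)}\,\hat f_{h/a}(x)^{-a/(1-a)},$$

with value $0$ if both estimates vanish. The JLN estimator is

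$$\hat f_{JLN}(x)=\hat f(x)A_0,\qquad A_0=\sum_{i=1}^nW_i(x),$$

where

$$W_i(t)=\frac{K_t(X_i)}{S_i},\qquad S_i=n\hat f(X_i)=\sum_{j=1}^nK_{X_i}(X_j).$$

### 3.2. Asymptotic properties

We use the following assumptions.

**A1.** $f\in C^4[0,\infty)$, and its first four derivatives are bounded.

**A2.** $h\to0$ and $nh^{7/2}\to\infty$.

**A3.** $g:[0,\infty)\to[0,\infty)$ is nonincreasing, and $u_2<\infty$.

Under A1, $f$ is a Lipschitz density and is therefore bounded. Call a target $x=x(n)>0$ *regular* if $x\to x_0\in[0,\infty)$, $f(x_0)>0$ and $\liminf x/h>0$. In particular, a fixed $x>0$ with $f(x)>0$ is regular.

**Theorem 1.** *Assume A1–A3.*

(i) *For fixed $x>0$ with $f(x)>0$,*

$$\operatorname{bias}\hat f_{TS}(x)=\frac1a\left\{\frac{l_1^2(x)}{2f(x)}-l_2(x)\right\}h^2+o(h^2).$$

(ii) *For a regular target,*

$$\operatorname{Var}\hat f_{TS}(x)=\frac{f(x)+o(1)}{nh^{1/2}x}\int_{\mathbb R}\left\{\frac{k(v)-a^{3/2}k(a^{1/2}v)}{1-a}\right\}^2dv.$$

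(iii) *If $x/h\to\kappa\in(0,\infty)$, then $\operatorname{Var}\hat f_{TS}(x)=O\{(nh^{3/2})^{-1}\}$.*

**Proof.** See Section 5.2.

**Theorem 2.** *Assume A1–A3.*

(i) *For fixed $x>0$ with $f(x)>0$, and with $q=l_1/f$,*

$$\operatorname{bias}\hat f_{JLN}(x)=-f(x)\,Lq(x)\,h^2+o(h^2).$$

(ii) *For a regular target, with $*$ denoting convolution,*

$$\operatorname{Var}\hat f_{JLN}(x)=\frac{f(x)+o(1)}{nh^{1/2}x}\int_{\mathbb R}(2k-k*k)^2.$$

(iii) *If $x/h\to\kappa\in(0,\infty)$ and $f(0),f'(0),\dots,f''''(0)$ are not all zero, then $\operatorname{Var}\hat f_{JLN}(x)=O\{(nh^{3/2})^{-1}\}$.*

**Proof.** See Section 5.3.

### 3.3. Comparison with the published statements

A1 and A2 are the assumptions of Zougab and Adjabi (2016), whose formulas also presuppose $f(x)>0$ and $u_2<\infty$. A3 holds for their normal, power-exponential and Student-$t$ generators, the last in the range $\nu>4$ of their Table 2.

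They do not state a condition on the shape of $g$, but some condition is needed. Take $g=\mathbf 1_{[1,2]}$. With positive probability, all observations fall in a short interval on which $1<z^2<\min(2,1/a)$. Both estimators then divide a positive number by zero.

The condition in Theorem 2(iii) is also an addition, and Section 4 shows that it cannot be omitted. Finally, three constants differ from the printed ones.

1. The printed TS bias applies the factor $1/2$ to $l_2$ as well as to $l_1^2/f$. It belongs only to the latter.

2. The integral in Theorem 1(ii) equals
$$\frac{1+a^{5/2}-2a^{3/2}\beta}{(1-a)^2}\int k^2,\qquad \beta=\frac{\int k(v)k(a^{1/2}v)\,dv}{\int k^2}.$$
For $g(u)=\exp(-u^\nu/2)$ we have $\beta=\{2/(1+a^\nu)\}^{1/(2\nu)}$. The printed factor $\psi(a)$ is the normal case $\nu=1$. For $\nu=2$ and $a=1/2$, the factor is about $1.53$ rather than $1.44$.

3. The printed JLN variance has $\int k^2$ in place of $\int(2k-k*k)^2$. The latter is strictly larger, by Plancherel's identity. It is the constant found for symmetric kernels by Jones et al. (1995); see also Jones, Signorini, and Hjort (1999, Eq. (2.6)) and, for asymmetric kernels, Igarashi and Kakizawa (2020).

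We claim no priority for these constants.

## 4. An example at the boundary

This section is not used in the proofs. Take $k(z)=c\exp(-z^4/2)$, the power-exponential case with $\nu=2$. For $r=4,8,16,\dots$, put $n_r=\lceil e^{2r^4}\rceil$, and let $x=h=r^{-4}$ when $n_r\le n<n_{2r}$. Then A2 and A3 hold. Define

$$P_r=\{xe^{bv}:r\le v\le r+1\},\qquad Q_r=\{xe^{bv}:-r/2-1\le v\le-r/2\}.$$

Using rescaled copies of one smooth bump, give mass $e^{-r}$ to $P_r$ and mass $1/n_r$ to $Q_r$. Spread the remaining mass in proportion to $\exp(-y-e^{1/y})$. The intervals have lengths of order $r^{-6}$. So the resulting $f$ satisfies A1, is positive on $(0,\infty)$, and vanishes at $0$ with all its derivatives.

Let $n=n_r$. With probability tending to one, $P_r$ contains at least $ne^{-r}/2$ observations, and every observation outside $P_r\cup Q_r$ has $|\log(X_i/x)|\ge1$. We work on this event. By (2), (4) and $S_i\ge K_{X_i}(X_i)$, the outside observations contribute at most $e^{-r^8/C}$, for some constant $C$, to $\hat f(x)$, to $A_0$, and to each $S_i$ with $X_i\in P_r\cup Q_r$.

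The events that $Q_r$ contains no observation, or exactly one, each have probability tending to $1/e$. Write $\approx$ for equality up to a factor $e^{o(r^4)}$. On both events $\hat f(x)\approx e^{-r^4/2}$. The points of $P_r$ have $S_i\approx n$, so together they contribute $\approx e^{-r^4/2}$ to $A_0$. A single point in $Q_r$ has

$$S_i\approx1+ne^{-81r^4/32}\approx1,\qquad W_i(x)\approx e^{-r^4/32}.$$

Hence $\hat f_{JLN}(x)\approx e^{-r^4}$ on the first event, and $\hat f_{JLN}(x)\approx e^{-17r^4/32}$ on the second. The variance is therefore at least $n^{-17/32+o(1)}$, whereas $(nh^{3/2})^{-1}=n^{-1+o(1)}$.

## 5. Proofs

Throughout, $n$ is large enough that $h\le a$. The letter $C$ denotes a positive constant independent of $n$ and of the sample, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We use two standard inequalities (Boucheron, Lugosi, & Massart, 2013, Section 2.8 and Theorem 3.1).

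*Bernstein's inequality.* If the $\xi_j$ are independent and centered, $|\xi_j|\le M$ and $\sum_j\mathbb E\xi_j^2\le\sigma^2$, then $\mathbb P(|\sum_j\xi_j|>\varepsilon)\le2\exp\{-\varepsilon^2/(2\sigma^2+2M\varepsilon/3)\}$.

*The Efron–Stein inequality.* If $T$ and $T_j$ are square-integrable functions of the sample and $T_j$ does not depend on $X_j$, then $\operatorname{Var}T\le\sum_j\mathbb E(T-T_j)^2$.

Put $N=nbx$. For a regular target, A2 gives $N\ge n^{4/7}/C$. Call a random variable *negligible* if its $L^2$ norm is $O(N^{-2/3})$. Such a term changes a standard deviation by $o(N^{-1/2})$. For fixed $x$ it changes a mean by $o(h^2)$, because $N^{-2/3}=h^2(xnh^{7/2})^{-2/3}$.

### 5.1. The uncorrected estimator

By A3, $k$ is bounded, and $|z|^5k(z)\le C\int_{|z|/2}^{|z|}u^4k(u)\,du\to0$ as $|z|\to\infty$. Together with (4), this gives

$$e^{b|v|}k_b(v)\le(2+z^2)^{3/2}k(z)\le\frac C{1+v^2}. \tag{5}$$

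Choose $\eta\in(0,1]$ with $k(2\eta)>0$. If $|v|\le\eta$, then $|z|\le2\eta$. Hence, for all $t,y>0$,

$$K_t(y)\le\frac C{bt},\qquad\text{and}\qquad K_t(y)\ge\frac1{Cbt}\quad\text{if }|\log(y/t)|\le\eta b. \tag{6}$$

Since $m\le\sup f$, it follows that

$$\mathbb EK_t(X_1)^2\le\frac C{bt},\qquad \operatorname{Var}\hat f(x)\le\frac CN. \tag{7}$$

Also, $k$ is continuous almost everywhere, so $k_b\to k$ in $L^1(\mathbb R)$ by Scheffé's lemma.

In the next two lemmas, $\rho\in(0,1]$ is fixed and $I=(xe^{-\rho},xe^\rho)$.

**Lemma 1.** *Uniformly on bounded subsets of $(0,\infty)$,*

$$m=f+hl_1+h^2l_2+o(h^2).$$

*Moreover, $\int_IK_x=1+o(h^2)$. For fixed $x$, the integral $\int_IK_x\varphi$ equals $\varphi(x)+o(1)$ if $\varphi\in C(\bar I)$, and equals $\varphi(x)+hL\varphi(x)+o(h)$ if $\varphi\in C^2(\bar I)$.*

**Proof.** The event $G=\{|\log(1+D)|<\rho\}=\{s<4\sinh^2(\rho/2)\}$ is symmetric in $Z$. Since $\mathbb EZ^4<\infty$, dominated convergence gives $\mathbb E(s^j;G^c)=o(h^2)$ for $j=0,1,2$, and $\mathbb E(s^j;G)=o(h^2)$ for $j=3,4$.

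By (1), $D^2=s(1+D)$. So the parts of $D,D^2,D^3,D^4$ that are even in $Z$ are

$$s/2,\qquad s+s^2/2,\qquad 3s^2/2+s^3/2,\qquad s^2+2s^3+s^4/2.$$

Up to $o(h^2)$, their expectations on $G$ are $hu_1/2$, $hu_1+h^2u_2/2$, $3h^2u_2/2$ and $h^2u_2$.

Expand $f(y+yD)$ to order four on $G$, where $D^2\le ehZ^2$. For bounded $y$, the remainder is at most $Ch^2Z^4\omega(|D|)$, with $\omega$ bounded and $\omega(0+)=0$. Its expectation is $o(h^2)$, as is the contribution of $G^c$. This proves the expansion of $m$. The other statements follow from $\int_IK_x\varphi=\mathbb E\{\varphi(x+xD);G\}$ by the same argument at orders zero and two. □

**Lemma 2.** *Let the target be regular.*

(i) *Let $\Delta$ be the maximum of $|\hat f(y)-m(y)|$ over $y=x$ and the observations $y=X_i\in I$. Then $\|\Delta\|_6=O(N^{-1/3})$. In particular, $\Delta^2$ is negligible.*

(ii) *Let $\ell=\ell_n$ be nonrandom functions with $|\ell|\le C/(bx)$. Put $\lambda_n(v)=bt\,\ell(t)$, where $t=xe^{bv}$. If $\lambda_n\to\lambda$ in $L^1(\mathbb R)$, then*

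$$N\operatorname{Var}\Big\{\frac1n\sum_i\ell(X_i)\Big\}\to f(x_0)\int\lambda^2.$$

**Proof.** (i) For $y\in I$, by (6) and (7), Bernstein's inequality applies to $\xi_j=\{K_y(X_j)-m(y)\}/n$ with $M,\sigma^2\le C/N$. For $y=X_i$, condition on $X_i$ and set aside the term $j=i$, which is $O(1/N)$. A union bound gives

$$\mathbb P(\Delta>2N^{-1/3})\le2(n+1)\exp(-N^{1/3}/C).$$

This suffices, since $\Delta\le Cn$ always and $N\ge n^{4/7}/C$.

(ii) We have $\mathbb E\ell(X_1)=\int\lambda_n(v)f(t)\,dv=O(1)$, and $bx\to0$. Also $bx\,\mathbb E\ell(X_1)^2=\int\theta_n\lambda_n$, where

$$\theta_n(v)=bx\,\ell(t)f(t)=e^{-bv}\lambda_n(v)f(t).$$

The functions $\theta_n$ are uniformly bounded and converge to $f(x_0)\lambda$ in measure on bounded intervals. Hence $\int\theta_n\lambda_n=\int\theta_n\lambda+o(1)\to f(x_0)\int\lambda^2$. □

### 5.2. Proof of Theorem 1

Put $\gamma=1/(1-a)$ and $\Phi(\xi,\zeta)=\xi^\gamma\zeta^{1-\gamma}$, with $\Phi(0,0)=0$. Then $\hat f_{TS}(x)=\Phi(F)$, where $F=(\hat f_h(x),\hat f_{h/a}(x))$. Let $\mu=\mathbb EF$.

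Replacing $h$ by $h/a$ in $K_x(y)$ replaces $k(z)$ by $a^{1/2}k(a^{1/2}z)\ge a^{1/2}k(z)$. So $F$ and $\mu$ lie in the convex cone $\{0\le a^{1/2}\xi\le\zeta\}$. On this cone the gradient

$$\nabla\Phi=\big(\gamma(\xi/\zeta)^{\gamma-1},\ (1-\gamma)(\xi/\zeta)^\gamma\big)$$

is bounded. Thus, for every sample,

$$|\Phi(F)-\Phi(\mu)|\le C|F-\mu|. \tag{8}$$

For a regular target, $\mu\to(f(x_0),f(x_0))$, and

$$\hat f_{TS}(x)=\Phi(\mu)+\nabla\Phi(\mu)\cdot(F-\mu)+O(|F-\mu|^2) \tag{9}$$

with a nonrandom constant. Indeed, (9) is Taylor's formula when $|F-\mu|\le f(x_0)/2$, and it follows from (8) otherwise. The remainder is negligible by Lemma 2(i), applied to both bandwidths.

#### 5.2.1. Bias

By (9), the mean is $\Phi(\mu)+o(h^2)$. At the fixed point $x$, Lemma 1 gives

$$\log m_h=\log f+h\frac{l_1}f+h^2\left(\frac{l_2}f-\frac{l_1^2}{2f^2}\right)+o(h^2).$$

In $\log\Phi(\mu)=\gamma\log m_h+(1-\gamma)\log m_{h/a}$, the term in $h$ is multiplied by $\gamma+(1-\gamma)/a=0$. The term in $h^2$ is multiplied by $\gamma+(1-\gamma)/a^2=-1/a$. Exponentiating proves (i).

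#### 5.2.2. Variance

Since $\nabla\Phi(\mu)\to(\gamma,1-\gamma)$, Lemma 2(ii) applies to the sample mean $\nabla\Phi(\mu)\cdot F$ with

$$\lambda(v)=\gamma k(v)+(1-\gamma)a^{1/2}k(a^{1/2}v).$$

This proves (ii). For any target, (7) and (8) give $\operatorname{Var}\hat f_{TS}(x)\le C/N$, which proves (iii). □

### 5.3. Proof of Theorem 2

For $\rho\in[0,1]$, let $A_\rho$ be the sum of the $W_i(x)$ with $|\log(X_i/x)|\ge\rho$. For $\rho=0$ this is the whole correction factor.

**Lemma 3.** *For every sample and every $t>0$,*

$$\sum_i\left(\frac{X_i}t+\frac t{X_i}\right)W_i(t)\le C. \tag{10}$$

*In particular, $A_0\le C$. For fixed $\rho>0$, $A_\rho=o(h^2)$ uniformly over samples and targets.*

**Proof.** Write $X_i=te^{bv_i}$, and partition the $v$-axis into intervals $B$ of length $\eta$. Suppose that $B$ contains $n_B$ of the $v_i$. By (6), each of them has $S_i\ge n_B/(CbX_i)$, and so $W_i(t)\le Ck_b(v_i)/n_B$. On summing, $n_B$ cancels. For any $\varphi\ge0$ we obtain

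$$\sum_i\varphi(v_i)W_i(t)\le C\sum_B\sup_B(\varphi k_b).$$

Taking $\varphi(v)=e^{b|v|}$ and using (5) proves (10).

Next take $\varphi(v)=\mathbf 1\{b|v|\ge\rho\}$. On this set $\cosh(bv/2)\le Cb|z|$, so $v^4k_b(v)\le Cb|z|^5k(z)=o(b)$ uniformly. The suprema of $\varphi(v)v^{-4}$ over the intervals $B$ sum to $O(b^3)$. Hence $A_\rho=o(b^4)$. □

**Lemma 4.** *Let $\rho\in[0,1]$, $\delta=\max(\rho,\eta b)$ and $f_*=\min\{f(t):|\log(t/x)|\le\delta\}$. If $f_*>0$, then*

$$\operatorname{Var}A_\rho\le\frac C{n\delta xf_*}.$$

**Proof.** Write $A_\rho=\sum_iw_i$, where $w_i=W_i(x)\mathbf 1\{|\log(X_i/x)|\ge\rho\}$. The matrix $p_{ij}=K_{X_i}(X_j)/S_i$ has row sums one. By (3), $p_{ij}=(X_i/X_j)W_i(X_j)$, so (10) bounds its column sums by $C$. For $j\ne i$, (6) gives $p_{ij}\le Cp_{ii}\le C(1-p_{ij})$, so $1/(1-p_{ij})$ is bounded.

Deleting $X_j$ from the sample removes $w_j$ and divides every other $w_i$ by $1-p_{ij}$. It therefore changes $A_\rho$ by at most $w_j+C\sum_iw_ip_{ij}$. By the Cauchy–Schwarz inequality,

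$$\sum_j\Big(\sum_iw_ip_{ij}\Big)^2\le C\sum_{i,j}w_i^2p_{ij}=C\sum_iw_i^2.$$

The Efron–Stein inequality now gives $\operatorname{Var}A_\rho\le C\,\mathbb E\sum_iw_i^2$.

Let $n_+$ and $n_-$ count the observations in $I_+=[x,xe^\delta]$ and $I_-=[xe^{-\delta},x]$. Take $y=X_i$ with $|\log(y/x)|\ge\rho$, and let $I_\pm$ be the interval on the same side of $x$ as $y$. We claim that

$$K_y(t)\ge K_y(x)/C\qquad\text{for }t\in I_\pm\cup\{y\}.$$

If $|\log(t/y)|\le\eta b$, this follows from (6). Otherwise $t$ lies between $x$ and $y$, because $\delta-\rho\le\eta b$. Moving the argument of $K_y$ from $x$ to $t$ then does not decrease the factor $k(z)$ in (2). It changes the other factors by a bounded ratio, because $|\log(t/x)|\le1$. This proves the claim.

It follows that $S_i\ge(1+n_\pm)K_y(x)/C$, and (3) gives $w_i\le C(x/X_i)/(1+n_\pm)$. Apply this to one factor of $w_i^2$, and sum using (10):

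$$\sum_iw_i^2\le\frac C{1+n_+}+\frac C{1+n_-}.$$

Finally, $n_\pm$ is binomial with success probability $\pi_\pm\ge\delta xf_*/e$, and

$$\mathbb E\frac1{1+n_\pm}=\int_0^1(1-\pi_\pm+\pi_\pm u)^n\,du\le\frac1{n\pi_\pm}.\qquad\square$$

#### 5.3.1. Linearization

Let the target be regular. Fix $\rho\in(0,1]$ so small that, for large $n$, $f$ is bounded away from zero on the closure of $I=(xe^{-\rho},xe^\rho)$. By Lemma 1, so is $m$. At the observations in $I$, use the identity

$$\frac1{\hat f}=\frac{2m-\hat f}{m^2}+\frac{(\hat f-m)^2}{m^2\hat f}.$$

It gives

$$A_0=A_\rho+\frac1{n^2}\sum_{i,j}H(X_i,X_j)+R,\qquad H(y,t)=\mathbf 1_I(y)K_x(y)\frac{2m(y)-K_y(t)}{m(y)^2},$$

where $0\le R\le C\Delta^2A_0\le C\Delta^2$ by Lemma 3. So $R$ is negligible.

We now project the double sum. Put $\alpha=\mathbb EH(X_1,X_2)=\int_IK_xf/m$, and

$$H_1(t)=\mathbb EH(t,X_1)=\frac{\mathbf 1_I(t)K_x(t)}{m(t)},$$

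$$H_2(t)=\mathbb EH(X_1,t)=2\alpha-\int_I\frac{K_x(y)K_y(t)f(y)}{m(y)^2}\,dy.$$

By Lemma 1, $\alpha\to1$. By (6), $|H_1|$ and $|H_2|$ are at most $C/(bx)$.

The function $\tilde H(y,t)=H(y,t)-H_1(y)-H_2(t)+\alpha$ is centered in each argument. Hence the off-diagonal terms $\tilde H(X_i,X_j)$ belonging to different unordered pairs are orthogonal. By (7), each has $L^2$ norm at most $C/(bx)$. Their sum divided by $n^2$ thus has norm $O(1/N)$. By (6), the diagonal sum divided by $n^2$ is at most $C\{1+\hat f(x)\}/N$ in absolute value, which also has norm $O(1/N)$. Therefore

$$A_0=\alpha+A_\rho+\frac1n\sum_i\ell_0(X_i)+\text{a negligible term}, \tag{11}$$

where $\ell_0=H_1+H_2-2\alpha$ satisfies $\mathbb E\ell_0(X_1)=0$.

The factor $A_0$ is bounded, and $\operatorname{Var}A_0\le C/N$ by Lemma 4. Hölder's inequality gives

$$\|\{\hat f(x)-m(x)\}(A_0-\mathbb EA_0)\|_2\le\|\Delta\|_6\,\|A_0-\mathbb EA_0\|_3\le CN^{-1/3}(\operatorname{Var}A_0)^{1/3}\le CN^{-2/3}.$$

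Consequently,

$$\hat f_{JLN}(x)=m(x)A_0+(\mathbb EA_0)\{\hat f(x)-m(x)\}+\text{a negligible term}. \tag{12}$$

#### 5.3.2. Bias

Let $x$ be fixed. By (11), (12) and Lemma 3, $\mathbb E\hat f_{JLN}(x)=m(x)\alpha+o(h^2)$. Uniformly on $I$, Lemma 1 gives

$$f/m=1-hq+h^2(q^2-l_2/f)+o(h^2).$$

Here $q\in C^2(\bar I)$, and the coefficient of $h^2$ is continuous. Integrating against $K_x$ and using Lemma 1 again, we get

$$\alpha=\frac{f(x)}{m(x)}-h^2Lq(x)+o(h^2).$$

Multiplying by $m(x)=f(x)+o(1)$ proves (i).

#### 5.3.3. Variance

By Lemma 4, $\operatorname{Var}A_\rho\le C/(nx)=o(1/N)$. By (11) and (12), $\hat f_{JLN}(x)$ therefore differs from the sample mean of $\ell=(\mathbb EA_0)K_x+m(x)\ell_0$ by a term of variance $o(1/N)$. We have $|\ell|\le C/(bx)$ and, in the notation of Lemma 2(ii),

$$\lambda_n=(\mathbb EA_0)k_b+\tau_1k_b-(\tau_2k_b)*k_b.$$

Here $\tau_1(v)$ and $\tau_2(v)$ are the values at $xe^{bv}$ of $m(x)\mathbf 1_I/m$ and $m(x)\mathbf 1_If/m^2$. Both are uniformly bounded and tend pointwise to $1$, so $\tau_1k_b$ and $\tau_2k_b$ tend to $k$ in $L^1$. Also $\mathbb EA_0\to1$ by (11). Since convolution is continuous on $L^1\times L^1$, we get $\lambda_n\to2k-k*k$ in $L^1$. Lemma 2(ii) proves (ii).

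For (iii), write $\hat f_{JLN}(x)=\{\hat f(x)-m(x)\}A_0+m(x)A_0$. Then (7), Lemma 3 and Lemma 4 with $\rho=0$ give

$$\operatorname{Var}\hat f_{JLN}(x)\le\frac CN\left\{1+\frac{m(x)^2}{f_*}\right\}.$$

Let $j\in\{0,\dots,4\}$ be the first index with $f^{(j)}(0)\ne0$. Then $f(t)/t^j$ has a positive limit at $0$, so $f_*\ge x^j/C$. Since $f$ is bounded, we also have $f(t)\le Ct^{j/2}$ for all $t>0$. By (4), $1+D\le2+Z^2$, so

$$m(x)\le Cx^{j/2}\,\mathbb E(2+Z^2)^2\le Cx^{j/2}.$$

The variance is thus $O(1/N)=O\{(nh^{3/2})^{-1}\}$. □

## 6. Conclusion

For nonincreasing generators with a finite fourth moment, the bias and variance of both MBC-GBS estimators follow from the two sample-wise bounds (8) and (10) and standard facts about sums. The expansions need positivity of the density only at the target, or at its limit, and they cover the Student-$t$ kernel with five degrees of freedom used by Zougab and Adjabi (2016). Like their two theorems, the results are pointwise. Integrating them to obtain the mean integrated squared error requires further conditions, which are not treated here.

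## References

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics, 52*, 471–480.

Devroye, L. (1987). An application of the Efron–Stein inequality in density estimation. *Annals of Statistics, 15*, 1317–1320.

Devroye, L., & Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics, 8*, 231–239.

Hirukawa, M. (2010). Nonparametric multiplicative bias correction for kernel-type density estimation on the unit interval. *Computational Statistics and Data Analysis, 54*, 473–495.

Hirukawa, M., & Sakudo, M. (2014). Nonnegative bias reduction methods for density estimation using asymmetric kernels. *Computational Statistics and Data Analysis, 75*, 112–123.

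Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*, 293–325.

Igarashi, G., & Kakizawa, Y. (2015). Bias corrections for some asymmetric kernel estimators. *Journal of Statistical Planning and Inference, 159*, 37–63.

Igarashi, G., & Kakizawa, Y. (2020). Multiplicative bias correction for asymmetric kernel density estimators revisited. *Computational Statistics and Data Analysis, 141*, 40–61. Earlier version: Discussion Paper 1355, University of Tsukuba, 2018.

Jin, X., & Kawczak, J. (2003). Birnbaum–Saunders and lognormal kernel estimators for modelling durations in high frequency financial data. *Annals of Economics and Finance, 4*, 103–124.

Jones, M. C., Linton, O., & Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika, 82*, 327–338.

Jones, M. C., Signorini, D. F., & Hjort, N. L. (1999). On multiplicative bias correction in kernel density estimation. *Sankhyā A, 61*, 422–430. arXiv:2605.30071.

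Kakizawa, Y. (2021). A class of Birnbaum–Saunders type kernel density estimators for nonnegative data. *Computational Statistics and Data Analysis, 161*, 107249.

Marchant, C., Bertin, K., Leiva, V., & Saulo, H. (2013). Generalized Birnbaum–Saunders kernel density estimators and an analysis of financial data. *Computational Statistics and Data Analysis, 63*, 1–15.

Rieck, J. R., & Nedelman, J. R. (1991). A log-linear model for the Birnbaum–Saunders distribution. *Technometrics, 33*, 51–60.

Spiegelman, C., & Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Annals of Statistics, 8*, 240–246.

Terrell, G. R., & Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics, 8*, 1160–1163.

Zougab, N., & Adjabi, S. (2016). Multiplicative bias correction for generalized Birnbaum–Saunders kernel density estimators and application to nonnegative heavy tailed data. *Journal of the Korean Statistical Society, 45*, 51–63.
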